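# Feature Evolvable Learning with Tight Theoretical Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature evolvable learning, the features of a data stream are replaced by new ones after a short overlap. Xing et al. (2025) measured the relationship between the two feature spaces by the Kernel Ortho-Mapping (KOM) discrepancy $\mathcal E$. They used it to bound both the gap between the two optimal classifiers and the regret after the change. This work improves both guarantees and proves matching lower bounds. For kernels bounded by $r^2$ and regularization $\lambda\le r^2/100$, the worst-case gap has order $\min\{r\lambda^{-1/2},\,r\mathcal E^{1/2}\lambda^{-3/4}\}$, even for Gaussian kernels, and the best universal leading constant is $(2/27)^{1/4}$. Given $T_1$ old examples and $T_e$ overlapping pairs, $m$ of them labeled, the minimax regret over $T_2\ge r^2/\lambda$ new examples has order

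$$
\frac{r^2}{\lambda}\ln\Big(2+\frac{T_2}{N}\Big),\qquad N=\frac{r^2}{\lambda}+m+\min\Big\{T_1,\;T_e,\;\frac{r^2}{\sqrt\lambda\,\mathcal E}\Big\}.
$$

The earlier regret bound grows polynomially in $T_2$. A one-pass algorithm attains our rate without knowing $\mathcal E$ or $T_2$.

## 1. Introduction

A learning system often outlives the features on which it was trained. When a monitoring station renews its sensors, for instance, the old and new devices run together only briefly, and the existing model then loses its input. Feature evolvable learning asks how to carry the model across such a change (Hou et al., 2017; 2021).

Xing et al. (2025) gave this problem a kernel formulation. Their first main theorem (Theorem 3.3 there) bounds the average gap $\rho$ between the optimal classifiers of the two spaces by the KOM discrepancy:

$$
\rho\le \frac r\lambda\Big(\mathcal E+\sqrt{2r\mathcal E}\Big). \tag{1}
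$$

From it they derive a guarantee for their one-pass method OPFES (Theorem 4.3 there). At a fixed confidence level, the cumulative regret on the new features is

$$
O\Big(\frac{r^2\sqrt{T_2}}{\lambda}\Big[(\mathcal E/r)^{1/4}+T_1^{-1/4}+T_e^{-1/4}+T_2^{-1/8}\Big]\Big). \tag{2}
$$

Two questions remain. The first is how much the discrepancy really says about the classifiers, since (1) has no accompanying lower bound. The second is how much the old features are worth. Training from scratch already has regret $O(r^2\lambda^{-1}\ln T_2)$ by strong convexity (Hazan et al., 2007; Shalev-Shwartz et al., 2011), which is of smaller order than (2). To show a benefit from the old features, one must go below this logarithmic baseline.

We answer both questions, with the following contributions.

- We prove a gap bound that is never larger than (1), and is smaller by a factor of order at least $(r^2/\lambda)^{1/4}$ for $\lambda<r^2$. Its exponents and leading constant are optimal. The worst-case dependence on $\mathcal E$ changes from a square root to linear exactly at $\lambda=r^2$.

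- We calibrate the initial model and stepsize of OPFES by the observed discrepancy. The regret becomes $O(r^2\lambda^{-1}\ln(2+T_2/N))$, which improves on both (2) and the logarithmic baseline.

- We prove a matching regret lower bound for $\lambda\le r^2/12$. It holds for all values of $T_1,T_e,m$ and $\mathcal E$, and for learners with unlimited memory.

Section 2 gives preliminaries. Section 3 studies the classifier gap, and Section 4 presents the algorithm and the minimax regret. Section 5 concludes, and the appendices contain all proofs.

## 2. Preliminaries

**Feature evolvable learning.** Triples $(\boldsymbol x^{[1]},\boldsymbol x^{[2]},y)\in\mathcal X^{[1]}\times\mathcal X^{[2]}\times\{-1,+1\}$ are drawn i.i.d. from a distribution $\mathcal D$. They are partly revealed over three stages of lengths $T_1,T_e,T_2\ge1$:

- Previous stage: the learner sees $(\boldsymbol x^{[1]},y)$ for $T_1$ rounds.
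- Evolving stage: it sees $(\boldsymbol x^{[1]},\boldsymbol x^{[2]})$ for $T_e$ rounds, and also $y$ in the first $m\in\{0,\dots,T_e\}$ of them.
- Current stage: it sees $(\boldsymbol x^{[2]},y)$ for $T_2$ rounds.

The model analyzed in (2) uses no labels of the evolving stage, while the second base model of OPFES uses all of them. The parameter $m$ covers both situations.

**Kernel classifiers.** Fix two kernels with measurable feature maps $\varphi^{[1]},\varphi^{[2]}$ of norm at most $r$. After padding with zeros, both maps take values in one separable real Hilbert space $\mathbb H$. Random Fourier features (Rahimi & Recht, 2007) are covered by conditioning on their draw, and so is a kernel learned on separate data.

For a distribution $P$ of triples, $\lambda>0$ and $k=1,2$, let $w_P^{[k]}$ minimize

$$
F_P^{[k]}(w)=\mathbb E_P\big(1-y\langle w,\varphi^{[k]}(\boldsymbol x^{[k]})\rangle\big)_++\frac\lambda2\|w\|^2 .
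$$

The optimal classifiers are $h_P^{[k]}=\langle w_P^{[k]},\varphi^{[k]}(\cdot)\rangle$, and their gap is

$$
\rho(P)=\mathbb E_P\big|h_P^{[1]}(\boldsymbol x^{[1]})-h_P^{[2]}(\boldsymbol x^{[2]})\big|.
$$

**KOM discrepancy** (Xing et al., 2025). With $U$ ranging over the orthogonal operators on $\mathbb H$, put

$$
\mathcal E_U(P)=\Big(\mathbb E_P\|U\varphi^{[1]}(\boldsymbol x^{[1]})-\varphi^{[2]}(\boldsymbol x^{[2]})\|^2\Big)^{1/2},\qquad \mathcal E(P)=\inf_U\mathcal E_U(P).
$$

Considering $U=\pm I$ shows that $\mathcal E(P)\le\sqrt2r$.

We identify a sample $S_n$ with its empirical distribution. Let $\mathbf K^{[1]},\mathbf K^{[2]}$ be its Gram matrices, and let $\mathbf M=\sum_i\varphi^{[2]}(\boldsymbol x_i^{[2]})\varphi^{[1]}(\boldsymbol x_i^{[1]})^\top$. The infimum is then an orthogonal Procrustes problem (Schönemann, 1966). It is attained by any $U$ that maps the right singular vectors of $\mathbf M$ to the left ones, and

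$$
n\,\mathcal E(S_n)^2=\operatorname{Tr}(\mathbf K^{[1]}+\mathbf K^{[2]})-2\|\mathbf M\|_* . \tag{3}
$$

By polar decomposition, $\|\mathbf M\|_*=\|\sqrt{\mathbf K^{[1]}}\sqrt{\mathbf K^{[2]}}\|_*$. Hence $\mathcal E(S_n)$ and $\rho(S_n)$ are exactly the quantities in (1).

**Regret.** Index the current stage by $t=1,\dots,T_2$. The learner chooses $v_{t-1}\in\mathbb H$ before seeing the $t$-th example. With $\ell_t(v)=(1-y_t\langle v,\varphi^{[2]}(\boldsymbol x_t^{[2]})\rangle)_++\frac\lambda2\|v\|^2$, its regret is

$$
\mathrm{Reg}=\sum_{t=1}^{T_2}\ell_t(v_{t-1})-\min_{v\in\mathbb H}\sum_{t=1}^{T_2}\ell_t(v).
$$

Throughout, $(x)_+=\max\{x,0\}$, $\|\cdot\|_*$ is the nuclear norm, and $\asymp$ denotes equality up to universal constant factors. In gradient steps, the hinge is given slope zero at its kink.

## 3. On the Tight Characterization of Feature Relationship

This section determines how far apart two optimal classifiers can be at a given KOM discrepancy.

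### 3.1. Upper Bounds on the Classifier Gap

Our first main result holds for samples and populations alike.

**Theorem 3.1.** *Let $c_*=(2/27)^{1/4}<0.53$. For every distribution $P$, with $\mathcal E=\mathcal E(P)$,*

$$
\rho(P)\le\min\Big\{\frac{2r}{\sqrt\lambda},\;\; c_*\frac{r\sqrt{\mathcal E}}{\lambda^{3/4}}+\frac{2r\mathcal E}{\lambda}\Big\}.
$$

*If $\lambda\ge r^2$, then $\rho(P)\le 2r\mathcal E/\lambda$.*

Appendix A.2 gives the proof and checks that the theorem implies (1) for all parameters. The exponent $3/4$ reflects the standard estimate $\|w_P^{[k]}\|\le\lambda^{-1/2}$ (Shalev-Shwartz et al., 2011). The constant comes from a trade-off. The square-root term is created by examples whose dual variables differ between the two spaces, but on those same examples the two classifiers nearly agree.

The argument also controls the weight vectors, which is what model reuse needs. Define

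$$
\nu(\epsilon)=\begin{cases}r^2/(\sqrt\lambda\,\epsilon),&\lambda<r^2,\\ r^2/\epsilon^2,&\lambda\ge r^2,\end{cases}\qquad \nu(0)=\infty .
$$

**Lemma 3.2.** *For every $P$ and every orthogonal $U$,*

$$
\big\|Uw_P^{[1]}-w_P^{[2]}\big\|^2\le \frac{2r^2}{\lambda^2\,\nu(\mathcal E_U(P))}.
$$

The square-root term shrinks further when few examples lie near the margin of the old classifier.

**Proposition 3.3.** *For $\gamma>0$, let $p_\gamma=P\big(|y\,h_P^{[1]}(\boldsymbol x^{[1]})-1|<\gamma\big)$. With $\mathcal E=\mathcal E(P)$,*

$$
\rho(P)\le p_\gamma^{1/4}\,\frac{r\sqrt{\mathcal E}}{\lambda^{3/4}}+\Big(2+\frac1{2\sqrt\gamma}\Big)\frac{r\mathcal E}{\lambda}.
$$

Both statements are also proved in Appendix A.2.

### 3.2. Matching Lower Bounds

For fixed $r$ and $\lambda$, let $\Gamma(\epsilon)$ be the supremum of $\rho(S_n)$ over all kernels bounded by $r^2$ and all finite samples with $\mathcal E(S_n)\le\epsilon$.

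**Theorem 3.4.** *(i) For $\lambda\le r^2/100$ and every $\epsilon>0$,*

$$
\frac1{32}\min\Big\{\frac r{\sqrt\lambda},\frac{r\sqrt\epsilon}{\lambda^{3/4}}\Big\}\le\Gamma(\epsilon)\le3\min\Big\{\frac r{\sqrt\lambda},\frac{r\sqrt\epsilon}{\lambda^{3/4}}\Big\}.
$$

*The lower bound holds with six examples and the same Gaussian kernel on $\mathbb R^2$ in both spaces.*

*(ii) For every $\lambda<r^2$, the quantity $\liminf_{\epsilon\to0}\Gamma(\epsilon)/(r\sqrt\epsilon\,\lambda^{-3/4})$ is positive and at least $c_*(1-2\lambda/r^2)$.*

*(iii) For $\lambda\ge r^2$ and $\epsilon\le r$, we have $(2r\epsilon-\epsilon^2)/\lambda\le\Gamma(\epsilon)\le2r\epsilon/\lambda$.*

Part (i) fixes the order jointly in $r$, $\lambda$ and $\epsilon$. Part (ii) shows that no smaller universal constant can replace $c_*$, whatever the coefficient of the linear term. Parts (ii) and (iii) locate the change of exponent at $\lambda=r^2$.

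The constructions appear in Appendix A.3. In (i) and (ii), a perturbation of size $\epsilon$ exchanges two almost parallel support vectors and turns the classifier by an angle proportional to $\sqrt\epsilon$.

**Relation to previous stability bounds**

Cortes et al. (2010) bound the change of a support vector machine by the perturbation of its Gram matrix. Christmann et al. (2018) obtain linear bounds for differentiable losses, which excludes the hinge loss. For Lipschitz losses, Köhler & Christmann (2022) bound the $L_1$ gap by $O((\delta_{\mathcal K}+r\sqrt{\delta_{\mathcal K}})/\lambda)$, where $\delta_{\mathcal K}$ is the $L_1(P\otimes P)$ distance between the kernels. Substituting $\delta_{\mathcal K}\le2r\mathcal E$ gives the order of (1), which Theorem 3.1 improves.

## 4. The Calibrated OPFES Approach

We keep the orthogonal model reuse of Xing et al. (2025). What we add is an estimate of how many labeled examples the reused model is worth. Gradient descent then continues as though it had already seen that many.

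**i) Models from the first two stages**

In the previous stage, we run online gradient descent on the regularized hinge loss from zero with stepsize $1/(\lambda t)$, and call the last iterate $w^{\rm old}$. The same procedure on the $m$ labeled examples of the evolving stage, using the new features, gives $w^{\rm lab}$. We set $w^{\rm lab}=0$ if $m=0$.

**ii) Effective sample size via the KOM discrepancy**

In the evolving stage, we accumulate $\mathbf M$ and the trace in (3). One singular value decomposition yields the empirical discrepancy $\hat{\mathcal E}$ and a minimizer $\hat U$. Define

$$
n(\epsilon)=\min\{T_1,T_e,\nu(\epsilon)\},\qquad N(\epsilon)=\frac{r^2}\lambda+m+n(\epsilon), \tag{4}
$$

and put $\hat n=n(\hat{\mathcal E})$ and $\hat N=N(\hat{\mathcal E})$.

**iii) Calibrated model reuse**

In the current stage, we use

$$
v_0=\frac{m\,w^{\rm lab}+\hat n\,\hat Uw^{\rm old}}{\hat N},\qquad v_t=v_{t-1}-\frac{\nabla\ell_t(v_{t-1})}{\lambda(\hat N+t)}. \tag{5}
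$$

Shifted stepsizes are a familiar device (Bottou, 2012). Here the shift is determined by Lemma 3.2.

---

**Algorithm 1** Calibrated OPFES

**Input:** feature evolvable stream, feature maps $\varphi^{[1]},\varphi^{[2]}$, parameters $r,\lambda$

1. Previous stage: compute $w^{\rm old}$.
2. Evolving stage: compute $w^{\rm lab}$, and accumulate $\mathbf M$ and $\operatorname{Tr}(\mathbf K^{[1]}+\mathbf K^{[2]})$.
3. Obtain $\hat U,\hat{\mathcal E},\hat n,\hat N$ from (3) and (4).
4. Current stage: initialize and update $v_t$ by (5).

---

With $d$-dimensional feature maps, the algorithm reads each example once and uses $O(d^2)$ memory, as OPFES does.

**Theoretical guarantee**

**Theorem 4.1.** *Let $\lambda>0$ and $N=N(\mathcal E(\mathcal D))$. For $\delta\in(0,1)$, Algorithm 1 satisfies, with probability at least $1-\delta$ over the stream,*

$$
\mathrm{Reg}\le\frac{r^2}{\lambda}\Big[2\ln\Big(1+\frac{T_2}N\Big)+34\ln\frac4\delta\Big].
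$$

*Moreover, $\mathbb E[\mathrm{Reg}]\le\frac{r^2}\lambda\big[2\ln(1+T_2/N)+47\big]$.*

To compare with (2), use $\ln(1+x)\le\sqrt x$ and $1/\nu(\mathcal E)\le\sqrt2\,\mathcal E/r$. At fixed confidence, even this weakened form of the theorem reads

$$
O\Big(\frac{r^2\sqrt{T_2}}{\lambda}\Big[(\mathcal E/r)^{1/2}+T_1^{-1/2}+T_e^{-1/2}+T_2^{-1/2}\Big]\Big),
$$

so every exponent inside the bracket of (2) is at least doubled. For an example, fix $r$ and $\lambda$, and take $m=0$, $T_1\asymp T_e\asymp T_2$ and $\mathcal E=O(1/T_2)$. Then (2) gives $O(T_2^{3/8})$, training from scratch gives $O(\ln T_2)$, and Theorem 4.1 gives $O(1)$.

The proof is in Appendix B.2. Its main step applies Lemma 3.2 to the evolving sample together with its *unobserved* labels. We therefore never need $\hat U$ or $\hat{\mathcal E}$ to be close to their population counterparts, and no dimension enters the bound.

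We next show optimality. For a pair of kernels, consider the minimax expected regret over all $\mathcal D$ with $\mathcal E(\mathcal D)\le\epsilon$. The learner may be randomized, store all its observations, and know $\epsilon$ and the stage lengths. Let $\mathfrak R(\epsilon)$ be the supremum of this value over kernels bounded by $r^2$.

**Theorem 4.2.** *For $\lambda\le r^2/12$, all $\epsilon\ge0$, all $T_1,T_e,T_2\ge1$ and all $0\le m\le T_e$,*

$$
\mathfrak R(\epsilon)\asymp\min\Big\{T_2,\;\frac{r^2}\lambda\ln\Big(2+\frac{T_2}{N(\epsilon)}\Big)\Big\}.
$$

*Algorithm 1 attains this rate when $T_2\ge r^2/\lambda$, and the zero model attains it otherwise.*

Thus the old feature space is worth $\min\{T_1,T_e,r^2/(\sqrt\lambda\epsilon)\}$ labeled examples, up to constants, and the one-pass restriction costs only a constant factor. The theorem also marks a limit of transfer. If the whole overlap is labeled, then $N\asymp r^2/\lambda+T_e$, and the old features do not change the worst-case rate.

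Appendix B.3 gives the proof. It couples one family of new-feature distributions with three different old feature spaces, one for each term of the minimum in (4).

**Relation to previous regret and transfer bounds**

Logarithmic lower bounds are known for general strongly convex losses without side information (Abernethy et al., 2008; Hazan & Kale, 2014). Analyses of hypothesis transfer assume a source model that can be evaluated on the target features (Kuzborskij & Orabona, 2017; Denevi et al., 2019). Kwon & Ham (2026) connect distinct feature sets through unlabeled pairs, for batch regression under smoothness assumptions. These results do not determine the regret in terms of the discrepancy and the three stage lengths.

## 5. Conclusion

We have determined the worst-case classifier gap and the minimax regret under the KOM discrepancy, and shown that a calibrated form of OPFES is optimal. Our upper bounds hold for every $\lambda$, while the regret lower bound requires $\lambda\le r^2/12$ and a dimension that grows with the sample sizes. It remains open to find the minimax regret for larger $\lambda$ or for a fixed small dimension, and the uniform order of $\Gamma(\epsilon)$ as $\lambda$ approaches $r^2$ from below. This work is theoretical, and we have not evaluated the algorithm empirically.

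## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Bottou, L. Stochastic gradient descent tricks. In *Neural Networks: Tricks of the Trade*, 2012.

Christmann, A., Xiang, D., and Zhou, D.-X. Total stability of kernel methods. *Neurocomputing*, 2018. arXiv:1709.07625.

Cortes, C., Mohri, M., and Talwalkar, A. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.

Denevi, G., Ciliberto, C., Grazzi, R., and Pontil, M. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

Harvey, N. J. A., Liaw, C., Plan, Y., and Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

Hazan, E., Agarwal, A., and Kale, S. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

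Hazan, E. and Kale, S. Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 2014.

Hou, B.-J., Zhang, L., and Zhou, Z.-H. Learning with feature evolvable streams. *NIPS*, 2017.

Hou, B.-J., Yan, Y.-H., Zhao, P., and Zhou, Z.-H. Storage fit learning with feature evolvable streams. *AAAI*, 2021.

Köhler, H. and Christmann, A. Total stability of SVMs and localized SVMs. *JMLR*, 2022. arXiv:2101.12678.

Kuzborskij, I. and Orabona, F. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 2017.

Kwon, O.-R. and Ham, D. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403, 2026.

Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.

Schönemann, P. H. A generalized solution of the orthogonal Procrustes problem. *Psychometrika*, 1966.

Shalev-Shwartz, S., Singer, Y., Srebro, N., and Cotter, A. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 2011.

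Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Xing, C.-Y., Qian, M.-Z., Chen, W.-Y., Gao, W., and Zhou, Z.-H. One-pass feature evolvable learning with theoretical guarantees. *ICML*, PMLR 267:68928–68952, 2025.

## A. Proofs for the Classifier Gap

### A.1. Optimality Conditions

Call $\alpha\in[0,1]$ a *multiplier* for $f\in\mathbb R$ if $\alpha=1$ when $f<1$ and $\alpha=0$ when $f>1$. Multipliers $\alpha,\beta$ for $f,g$ satisfy

$$
(\alpha-\beta)(f-g)=-|\alpha-\beta|\,|f-g|\le0. \tag{6}
$$

We use the following form of the general representer theorem (Steinwart & Christmann, 2008, Theorem 5.8). Its "if" direction is the subgradient inequality.

**Lemma A.1.** *Let $a$ be a random vector in $\mathbb H$ with $\|a\|\le r$. A vector $w$ minimizes $\mathbb E(1-\langle w,a\rangle)_++\frac\lambda2\|w\|^2$ if and only if $\lambda w=\mathbb E[\alpha a]$ for some measurable $\alpha=\alpha(a)$ that is a multiplier for $\langle w,a\rangle$.*

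The minimizer is unique by strong convexity. Since $\alpha\langle w,a\rangle\le\alpha$, it satisfies

$$
\|w\|\le r/\lambda\qquad\text{and}\qquad\lambda\|w\|^2\le\mathbb E\alpha\le1. \tag{7}
$$

If $\lambda\ge r^2$, then $w=\mathbb E[a]/\lambda$ has $\langle w,a\rangle\le1$. It is therefore the minimizer, and we take $\alpha\equiv1$.

Dividing the features by $r$ and replacing $(r,\lambda,\epsilon)$ by $(1,\lambda/r^2,\epsilon/r)$ preserves gaps, regrets and $N(\epsilon)$. We use this to set $r=1$ in some lower bounds.

### A.2. Proofs of Theorem 3.1, Lemma 3.2 and Proposition 3.3

Fix an orthogonal $U$ and let $\epsilon=\mathcal E_U(P)$. Since $\rho(P)$ and $p_\gamma$ do not depend on $U$, it suffices to prove the bounds with $\epsilon$ in place of $\mathcal E$. Put

$$
a=yU\varphi^{[1]}(\boldsymbol x^{[1]}),\quad b=y\varphi^{[2]}(\boldsymbol x^{[2]}),\quad e=b-a,\quad w=Uw_P^{[1]},\quad v=w_P^{[2]}.
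$$

Let $f=\langle w,a\rangle$ and $g=\langle v,b\rangle$, so that $\rho(P)=\mathbb E|f-g|$ and $\mathbb E\|e\|^2=\epsilon^2$. Lemma A.1 gives multipliers $\alpha,\beta$ for $f,g$ with $\lambda w=\mathbb E[\alpha a]$ and $\lambda v=\mathbb E[\beta b]$. Write

$$
u=|\alpha-\beta|,\qquad s=(w+v)/2,\qquad D=\|v-w\|.
$$

We expand $\lambda D^2=\mathbb E\langle\beta b-\alpha a,v-w\rangle$ using $\langle b,w\rangle=f+\langle e,w\rangle$ and $\langle a,v\rangle=g-\langle e,v\rangle$. Together with (6), this gives the identity

$$
\lambda D^2+\mathbb E\big[u|f-g|\big]=\mathbb E\langle e,\alpha v-\beta w\rangle. \tag{8}
$$

Since $\alpha v-\beta w=(\alpha-\beta)s+\frac{\alpha+\beta}2(v-w)$, it follows that

$$
\lambda D\Big(D-\frac\epsilon\lambda\Big)+\mathbb E\big[u|f-g|\big]\le\mathbb E\big[u|\langle e,s\rangle|\big]. \tag{9}
$$

Also $g-f=\langle v-w,(a+b)/2\rangle+\langle e,s\rangle$. With (7), this yields

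$$
|f-g|\le rD+|\langle e,s\rangle|\qquad\text{and}\qquad\mathbb E|\langle e,s\rangle|\le r\epsilon/\lambda. \tag{10}
$$

***Proof of Lemma 3.2.*** By (7) and (8), $\lambda D^2\le\epsilon(\|v\|+\|w\|)\le2\epsilon/\sqrt\lambda$. This is the claim for $\lambda<r^2$. For $\lambda\ge r^2$ we have $u\equiv0$, and (9) gives $D\le\epsilon/\lambda$. $\square$

***Proof of Theorem 3.1.*** By (7), $\rho(P)\le r(\|w\|+\|v\|)\le2r/\sqrt\lambda$.

If $D\le\epsilon/\lambda$, then (10) gives $\rho(P)\le2r\epsilon/\lambda$. This includes the case $\lambda\ge r^2$.

Now suppose that $D>\epsilon/\lambda$, and let $\mu=1-\mathbb Eu\in[0,1]$. By (9), $\mathbb E[u|f-g|]\le\mathbb E[u|\langle e,s\rangle|]$. We apply (10) only to the remaining weight $1-u$ and obtain

$$
\rho(P)\le\mathbb E\big[(1-u)(rD+|\langle e,s\rangle|)\big]+\mathbb E\big[u|\langle e,s\rangle|\big]\le\mu rD+\frac{r\epsilon}\lambda. \tag{11}
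$$

Next, $\alpha+\beta\le2-u$, so (7) gives $\|s\|^2\le(\|w\|^2+\|v\|^2)/2\le(1+\mu)/(2\lambda)$. Moreover $\mathbb Eu^2\le1-\mu$. By (9) and the Cauchy–Schwarz inequality,

$$
\lambda\Big(D-\frac\epsilon\lambda\Big)^2\le\epsilon\|s\|\sqrt{\mathbb Eu^2}\le\epsilon\sqrt{\frac{1-\mu^2}{2\lambda}}.
$$

Substituting into (11),

$$
\rho(P)\le\Big(\frac{\mu^4(1-\mu^2)}2\Big)^{1/4}\frac{r\sqrt\epsilon}{\lambda^{3/4}}+\frac{2r\epsilon}\lambda.
$$

The maximum of $\mu^4(1-\mu^2)/2$ is $2/27$, attained at $\mu^2=2/3$. $\square$

***Proof of Proposition 3.3.*** If $u>0$, then $f$ and $g$ do not lie strictly on the same side of $1$, so $|f-g|\ge|f-1|$. By (9) and $\|s\|\le\lambda^{-1/2}$,

$$
\lambda D\Big(D-\frac\epsilon\lambda\Big)\le\mathbb E\Big(\frac{\|e\|}{\sqrt\lambda}-|f-1|\Big)_+\le\epsilon\sqrt{\frac{p_\gamma}\lambda}+\frac{\epsilon^2}{4\lambda\gamma}.
$$

The last step uses Cauchy–Schwarz on the event $|f-1|<\gamma$, and $(x-\gamma)_+\le x^2/(4\gamma)$ on its complement. Hence

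$$
D\le\Big(1+\frac1{2\sqrt\gamma}\Big)\frac\epsilon\lambda+p_\gamma^{1/4}\frac{\sqrt\epsilon}{\lambda^{3/4}},
$$

and (10) gives the claim. $\square$

**Comparison with (1).** Let $x=\mathcal E/r\le\sqrt2$. In units of $r^2/\lambda$, the bound (1) equals $x+\sqrt{2x}$. For $\lambda\ge r^2$, ours is $2x\le x+\sqrt{2x}$. For $\lambda<r^2$, ours is at most $\min\{2,\,2x+0.53\sqrt x\}$. The second entry is at most $x+\sqrt{2x}$ when $x\le0.78$, and the first is when $x\ge0.78$.

### A.3. Proof of Theorem 3.4

The upper bounds follow from Theorem 3.1. For (i), note that $\epsilon/\lambda\le\sqrt\epsilon\,\lambda^{-3/4}$ when $\epsilon\le\sqrt\lambda$.

***Lower bound in (i).*** Let $r=1$ and $\mathcal K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^2$. Its odd part is

$$
\kappa(x,x')=\tfrac12\big(\mathcal K(x,x')-\mathcal K(-x,x')\big)=e^{-(\|x\|^2+\|x'\|^2)/2}\sinh\langle x,x'\rangle.
$$

Choose $t>0$ with $e^{-t^2}\sinh t^2=3\lambda$, that is, $t^2=-\frac12\ln(1-6\lambda)$. Then $3\lambda\le t^2\le3.2\lambda\le0.032$. Put

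$$
\psi=\tfrac14\min\{1,(\epsilon/\sqrt\lambda)^{1/2}\},\qquad\tau=1+4\psi^2,\qquad p_\pm=t(\cos\psi,\pm\sin\psi),\qquad z=(1,1).
$$

The sample consists of the pairs $(p_+,\tau p_+)$, $(\tau p_-,p_-)$ and $(z,z)$ with label $+1$, and their negatives with label $-1$. The Gaussian feature map is $1$-Lipschitz, so

$$
\mathcal E(S_6)\le4\psi^2t\le8\psi^2\sqrt\lambda\le\epsilon.
$$

We claim that the optimal classifiers are $h^{[1]}=\kappa(p_+,\cdot)/(3\lambda)$ and $h^{[2]}=\kappa(p_-,\cdot)/(3\lambda)$. Both are odd, so it is enough to check the margins of the positive examples.

First, $h^{[1]}(p_+)=h^{[2]}(p_-)=1$.

Second, $\tau\cos2\psi\ge(1+4\psi^2)(1-2\psi^2)\ge1+1.5\psi^2$ and $(\tau^2-1)t^2/2\le0.15\psi^2$. Since $\sinh(cx)\ge c\sinh x$ for $c\ge1$ and $x\ge0$,

$$
h^{[1]}(\tau p_-)=h^{[2]}(\tau p_+)\ge\tau\cos(2\psi)\,e^{-(\tau^2-1)t^2/2}\ge(1+1.5\psi^2)(1-0.15\psi^2)\ge1.
$$

Third,

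$$
\kappa(p_\pm,z)=e^{-1-t^2/2}\sinh\big(t(\cos\psi\pm\sin\psi)\big)\ge0.36\cdot0.7\,t\ge t^2\ge3\lambda,
$$

so both classifiers are at least $1$ at $z$.

Lemma A.1 now proves the claim, with multiplier $1$ at $\pm p_+$ in the old space, $1$ at $\pm p_-$ in the new space, and $0$ elsewhere. The points $\pm z$ carry one third of the sample. Using $\sinh'\ge1$ and $\sin\psi\ge0.98\psi$, we get

$$
\rho(S_6)\ge\frac13\cdot\frac{0.36\cdot2t\sin\psi}{3\lambda}\ge\frac{\psi}{8\sqrt\lambda},
$$

which is the stated bound.

***Lower bound in (ii).*** Take a rational $\mu\in(0,1)$ with $(1+\mu)r^2>2\lambda$, which exists because $\lambda<r^2$. Let $q=(1-\mu)/2$ and $W_0=\sqrt{(1+\mu)/(2\lambda)}$, and fix $0<z<\sqrt{r^2-W_0^{-2}}$. For small $h>0$, define $W>0$, $x$ and $\sigma$ by

$$
\lambda(W^2+h^2)=q+\mu(1-zh),\qquad x=\frac{1-zh}W,\qquad\sigma=\frac{2\lambda h^2}{qW}.
$$

Put $w=(W,h)$, and let a bar change the sign of the second coordinate.

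We use linear kernels on the disc of radius $r$ and give every example the label $+1$. The sample contains four pairs $(a_i,b_i)$ with frequencies $q,q,\mu/2,\mu/2$:

$$
a_1=\frac{\lambda w-\mu(x,0)}q,\qquad b_1=a_1+(\sigma,0),\qquad a_2=\bar b_1,\qquad b_2=\bar a_1,
$$

$$
a_3=b_3=(x,z),\qquad a_4=b_4=(x,-z).
$$

As $h\to0$, we have $W\to W_0$, and these points tend to $(1/W_0,0)$ or $(1/W_0,\pm z)$. They therefore lie in the disc for small $h$.

Direct substitution shows that the margins $\langle w,a_i\rangle$ are $1,1,1,1-2zh$. The multipliers $1,0,1,1$ give $qa_1+\mu(x,0)=\lambda w$, so $w$ is the old optimum. The new points are the mirror image of the old ones as a weighted set. Hence the new optimum is $\bar w$, with margins $1,1,1-2zh,1$. Consequently,

$$
\rho=2\mu zh,\qquad\mathcal E\le\epsilon_h:=\sqrt{2q}\,\sigma=\frac{4\lambda h^2}{\sqrt{2q}\,W}.
$$

By continuity, $\epsilon_h$ takes all sufficiently small positive values. Thus

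$$
\liminf_{\epsilon\to0}\frac{\Gamma(\epsilon)}{\sqrt\epsilon}\ge\mu z\Big(\frac{\sqrt{2q}\,W_0}{\lambda}\Big)^{1/2}=\mu\Big(\frac{1-\mu^2}2\Big)^{1/4}\frac z{\lambda^{3/4}}>0.
$$

This suffices when $\lambda\ge r^2/2$. Otherwise, let $z$ tend to its upper limit, which is at least $r\sqrt{1-2\lambda/r^2}\ge r(1-2\lambda/r^2)$, and let $\mu\to\sqrt{2/3}$.

***Lower bound in (iii).*** Take one positive example with scalar features $r$ and $r-\epsilon$. The two predictions are $r^2/\lambda$ and $(r-\epsilon)^2/\lambda$. $\square$

## B. Analysis for Calibrated OPFES

### B.1. Concentration Lemmas

Let $R=r/\lambda$. Call a random variable $Z\ge0$ *light* if $\mathbb Ee^Z\le4$. Any convex combination of light variables is light by convexity, whatever their dependence. A light variable satisfies $\mathbb EZ\le\ln4$ and $\Pr[Z>\ln(4/\delta)]\le\delta$.

The first lemma uses the drift condition of Blackwell (1956). Related moment generating function recursions for gradient descent appear in Harvey et al. (2019).

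**Lemma B.1.** *Let $z_1,\dots,z_n$ be adapted to $(\mathcal F_t)$ with $\|z_t\|\le R$, and let $w_*$ be fixed with $\|w_*\|\le R$. Put $G_t=\sum_{i\le t}(z_i-w_*)$. If $\mathbb E[\langle G_{t-1},z_t-w_*\rangle\mid\mathcal F_{t-1}]\le0$ for all $t$, then $\|G_n\|^2/(4R^2n)$ is light.*

*Proof.* We have $\|G_t\|^2\le\|G_{t-1}\|^2+2\langle G_{t-1},z_t-w_*\rangle+4R^2$. Given $\mathcal F_{t-1}$, the middle term has nonpositive mean and lies in an interval of length $4R\|G_{t-1}\|$. For $s>0$, Hoeffding's lemma gives

$$
\mathbb E\big[e^{s\|G_t\|^2}\mid\mathcal F_{t-1}\big]\le\exp\big((s+2R^2s^2)\|G_{t-1}\|^2+4R^2s\big).
$$

The sequence $s_t=1/(2R^2(n+t))$ satisfies $s_t+2R^2s_t^2\le s_{t-1}$. By induction,

$$
\mathbb Ee^{s_n\|G_n\|^2}\le\exp\Big(\sum_{t=1}^n\frac2{n+t}\Big)\le4.\qquad\square
$$

**Lemma B.2.** *Let $a_1,\dots,a_n$ be i.i.d. with $\|a_t\|\le r$, and let $w_*$ be the population minimizer in Lemma A.1.*

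*(a) The last iterate $w_n$ of online gradient descent from zero with stepsize $1/(\lambda t)$ satisfies $n\|w_n-w_*\|^2\le4R^2Z$ for a light $Z$.*

*(b) The empirical objective $\hat F$ and its minimizer $\hat w$ satisfy, for a light $Z$,*

$$
n\|\hat w-w_*\|^2\le4R^2Z\qquad\text{and}\qquad n\big(\hat F(w_*)-\hat F(\hat w)\big)\le\frac{2r^2}\lambda Z.
$$

*Proof.* Write $\lambda w_*=\mathbb E[\alpha(a)a]$ as in Lemma A.1.

(a) Let $\alpha_t$ be the indicator of $\langle w_{t-1},a_t\rangle<1$, and let $z_t=\alpha_ta_t/\lambda$. The update is $tw_t=(t-1)w_{t-1}+z_t$, so $G_t=t(w_t-w_*)$. By (6),

$$
\mathbb E\big[\langle w_{t-1}-w_*,z_t-w_*\rangle\mid\mathcal F_{t-1}\big]=\frac1\lambda\mathbb E\big[(\alpha_t-\alpha(a_t))\langle w_{t-1}-w_*,a_t\rangle\mid\mathcal F_{t-1}\big]\le0.
$$

Hence Lemma B.1 applies.

(b) Apply Lemma B.1 to $z_t=\alpha(a_t)a_t/\lambda$, which has mean $w_*$. The vector $-\lambda G_n/n$ is a subgradient of $\hat F$ at $w_*$. Strong convexity then gives

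$$
\frac\lambda2\|\hat w-w_*\|^2\le\hat F(w_*)-\hat F(\hat w)\le\frac{\lambda\|G_n\|^2}{2n^2}.\qquad\square
$$

### B.2. Proof of Theorem 4.1

Let $w_*=w_{\mathcal D}^{[1]}$, $v_*=w_{\mathcal D}^{[2]}$ and $\mathcal E=\mathcal E(\mathcal D)$. The variables $Z_1,\dots,Z_6$ below are all light.

**The initial model.** Let $S$ be the $T_e$ triples of the evolving stage, including the labels hidden from the learner. Put $\hat w=w_S^{[1]}$ and $\hat v=w_S^{[2]}$. Since $\hat U$ is an isometry,

$$
\|\hat Uw^{\rm old}-v_*\|\le\|w^{\rm old}-w_*\|+\|w_*-\hat w\|+\|\hat U\hat w-\hat v\|+\|\hat v-v_*\|.
$$

Lemma 3.2 is deterministic, so it applies to $S$ and $\hat U$ and gives $\hat n\|\hat U\hat w-\hat v\|^2\le2R^2$. Lemma B.2 bounds the other three terms, because $\hat n\le\min\{T_1,T_e\}$. Therefore

$$
\hat n\|\hat Uw^{\rm old}-v_*\|^2\le R^2\big[8+16(Z_1+Z_2+Z_3)\big].
$$

Lemma B.2 also gives $m\|w^{\rm lab}-v_*\|^2\le4R^2Z_4$, with $Z_4=0$ if $m=0$. By (7), $(r^2/\lambda)\|v_*\|^2\le R^2$.

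The vector $v_0$ is the average of $0$, $w^{\rm lab}$ and $\hat Uw^{\rm old}$ with weights proportional to $r^2/\lambda$, $m$ and $\hat n$. By convexity,

$$
\hat N\|v_0-v_*\|^2\le R^2\big[9+16(Z_1+Z_2+Z_3)+4Z_4\big]. \tag{12}
$$

**The current stage.** Every iterate of the algorithm is a convex combination of vectors of norm at most $R$. Hence $g_t=\nabla\ell_t(v_{t-1})$ has norm at most $2r$. By strong convexity and (5),

$$
\begin{aligned}
\ell_t(v_{t-1})-\ell_t(v_*)&\le\langle g_t,v_{t-1}-v_*\rangle-\frac\lambda2\|v_{t-1}-v_*\|^2\\
&=\frac{\lambda(\hat N+t-1)}2\|v_{t-1}-v_*\|^2-\frac{\lambda(\hat N+t)}2\|v_t-v_*\|^2+\frac{\|g_t\|^2}{2\lambda(\hat N+t)}.
\end{aligned}
$$

By Lemma B.2(b), $\sum_t\ell_t(v_*)-\min_v\sum_t\ell_t(v)\le2r^2Z_5/\lambda$. Summing over $t$ and using (12), we obtain

$$
\mathrm{Reg}\le\frac{r^2}\lambda\Big[2\ln\Big(1+\frac{T_2}{\hat N}\Big)+\frac92+8(Z_1+Z_2+Z_3)+2Z_4+2Z_5\Big]. \tag{13}
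$$

**From $\hat N$ to $N$.** For each fixed $U$, we have $\mathbb E\hat{\mathcal E}^2\le\mathbb E\,\mathcal E_U(S)^2=\mathcal E_U(\mathcal D)^2$. Hence $\mathbb E\hat{\mathcal E}^2\le\mathcal E^2$.

If $\mathcal E=0$, then $\hat N=N$ almost surely, and we set $Z_6=0$. Otherwise, $X=\nu(\mathcal E)/\nu(\hat{\mathcal E})$ equals $\hat{\mathcal E}/\mathcal E$ or its square, so $\mathbb EX\le1$. Then $Z_6=\ln\max\{1,X\}$ is light, and $\hat N\ge Ne^{-Z_6}$ by (4). In both cases,

$$
\ln(1+T_2/\hat N)\le\ln(1+T_2/N)+Z_6.
$$

Now (13) becomes

$$
\mathrm{Reg}\le\frac{r^2}\lambda\Big[2\ln\Big(1+\frac{T_2}N\Big)+\frac92+30Z\Big]
$$

for a light $Z$. Both claims follow, since $9/2\le4\ln4$ and $9/2+30\ln4\le47$. $\square$

### B.3. Proof of Theorem 4.2

Write $N=N(\epsilon)$. The zero model has regret at most $T_2$, and $N(\cdot)$ is nonincreasing, so Theorem 4.1 gives the upper bound. The claims on attainment follow because $\frac{r^2}\lambda\ln(2+T_2/N)$ is at most $2T_2$ when $T_2\ge r^2/\lambda$, and at least $T_2\ln2$ otherwise.

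For the lower bound, let $r=1$, and use linear kernels on the unit ball of $\ell_2$ with orthonormal basis $e_0,e_1,\dots$. We prove

$$
\mathfrak R(\epsilon)\ge\frac{1}{5\cdot2^{16}\lambda}\ln\Big(1+\frac{T_2}N\Big)\qquad\text{and}\qquad\mathfrak R(\epsilon)\ge\frac16\min\Big\{T_2,\frac1\lambda\Big\}. \tag{14}
$$

Together they imply the theorem, since $\ln(2+x)\le1+\ln(1+x)$.

**Step 1: the new feature space.** Put

$$
d=\lceil4N\rceil\le5N,\qquad s=\frac1{128\lambda d}\le\frac1{512},\qquad c=\sqrt{\frac{8\lambda}{1-3s}}.
$$

For $j=1,\dots,d$, let $q_j(\phi)=e_{2j-1}\cos\phi+e_{2j}\sin\phi$. Draw $J\in\{1,\dots,d\}$, $\phi\in[0,2\pi)$ and $\xi\in\{-1,+1\}$ independently and uniformly. For a parameter $\theta\in[0,2\pi)^d$, write $C=\cos(\phi-\theta_J)$ and set

$$
\boldsymbol x^{[2]}=c(1+\xi s)e_0+\tfrac12q_J(\phi),\qquad\Pr[y=1\mid J,\phi,\xi]=\frac34-\frac{\xi C}8.
$$

Then $\|\boldsymbol x^{[2]}\|^2\le9\lambda+1/4\le1$. We claim that the population minimizer is

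$$
v_\theta=\frac{e_0}c+2s\sum_{j=1}^dq_j(\theta_j). \tag{15}
$$

Indeed, $\langle v_\theta,\boldsymbol x^{[2]}\rangle=1+s(\xi+C)$. A valid multiplier is therefore $\beta=0$ when $y=\xi=1$, and $\beta=1$ otherwise. The conditional mean of $\beta y$ given $(J,\phi,\xi)$ is $\frac12+\frac C4$ for $\xi=-1$, and $-\frac14-\frac C8$ for $\xi=1$. Using $\mathbb E_\phi[\cos(\phi-\theta_j)q_j(\phi)]=q_j(\theta_j)/2$, we find

$$
\mathbb E[\beta y\boldsymbol x^{[2]}]=\frac{c(1-3s)}8e_0+\frac1{64d}\sum_{j=1}^dq_j(\theta_j)=\lambda v_\theta.
$$

Lemma A.1 gives (15).

**Step 2: the old feature space.** Call a round of the first two stages *informative* if the law of its observation depends on $\theta$. We choose $\boldsymbol x^{[1]}$ according to which term attains $\min\{T_1,T_e,\nu(\epsilon)\}$.

- *The minimum is $T_1$.* Let $\boldsymbol x^{[1]}=\boldsymbol x^{[2]}$, so the discrepancy is zero. Unlabeled pairs are not informative, which leaves at most $T_1+m$ informative rounds.

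- *The minimum is $T_e$.* Let $\boldsymbol x^{[1]}=c(1+\xi s)e_0+\frac12q_J(\phi-\theta_J)$. A rotation in each of the $d$ planes maps $\boldsymbol x^{[1]}$ to $\boldsymbol x^{[2]}$, so the discrepancy is zero. The angle $\phi-\theta_J$ is uniform and independent of $(J,\xi)$, so the law of $(\boldsymbol x^{[1]},y)$ does not depend on $\theta$. At most $T_e$ rounds are informative.

- *The minimum is $\nu(\epsilon)=1/(\sqrt\lambda\epsilon)$.* Let $\boldsymbol x^{[1]}=ce_0+\frac12q_J(\phi)$. The discrepancy is at most $cs\le1/(\sqrt\lambda d)\le\epsilon$. Averaging over $\xi$ gives $\Pr[y=1\mid\boldsymbol x^{[1]}]=3/4$, so the previous stage is not informative. Neither are unlabeled pairs, which leaves at most $m$ informative rounds.

In each case, every $\theta$ gives an admissible distribution, and at most $N\le d/4$ rounds are informative.

**Step 3: indistinguishability.** Consider the model $v_t$ chosen after $t\ge0$ current rounds. Let $\eta^2=d/(d+t)$ and fix $j$. Obtain $\theta'$ from $\theta$ by adding $2\arcsin(\eta/2)$ to $\theta_j$ modulo $2\pi$, so that $\|q_j(\theta_j)-q_j(\theta_j')\|=\eta$.

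The observations of one round under $\theta$ and $\theta'$ can be coupled to agree unless $J=j$. The first two stages therefore contribute total variation at most $(d/4)(1/d)=1/4$.

In a current round, the two conditional label probabilities $p,p'$ lie in $[5/8,7/8]$, and $\mathbb E(p-p')^2=\eta^2/(128d)$. The Kullback–Leibler divergence of that round is at most

$$
\mathbb E\frac{(p-p')^2}{p'(1-p')}\le\frac{64}7\cdot\frac{\eta^2}{128d}=\frac{\eta^2}{14d}.
$$

Over $t$ rounds the divergence is at most $1/14$. By Pinsker's inequality, these rounds contribute total variation at most $\sqrt{1/28}<1/4$. The laws of $v_t$ under $\theta$ and $\theta'$ are thus within total variation $1/2$.

**Step 4: summing over planes and rounds.** We follow Assouad's method. Let $\Pi_j$ project onto the span of $e_{2j-1}$ and $e_{2j}$. By (15), every $v$ satisfies

$$
\|\Pi_j(v-v_\theta)\|^2+\|\Pi_j(v-v_{\theta'})\|^2\ge2s^2\eta^2.
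$$

Integrating against the common part of the two laws, which has mass at least $1/2$, gives

$$
\mathbb E_\theta\|\Pi_j(v_t-v_\theta)\|^2+\mathbb E_{\theta'}\|\Pi_j(v_t-v_{\theta'})\|^2\ge s^2\eta^2.
$$

Now draw $\theta$ uniformly, so that $\theta'$ is also uniform. Summing over $j$ yields $\mathbb E\|v_t-v_\theta\|^2\ge ds^2\eta^2/2$. The next example is independent of $v_t$ given $\theta$, so strong convexity of the population objective gives

$$
\mathbb E\big[\ell_{t+1}(v_t)-\ell_{t+1}(v_\theta)\big]\ge\frac{\lambda ds^2\eta^2}4=\frac1{2^{16}\lambda(d+t)}.
$$

The best model in hindsight has total loss at most that of $v_\theta$. Moreover,

$$
\sum_{t=0}^{T_2-1}\frac1{d+t}\ge\ln\Big(1+\frac{T_2}{5N}\Big)\ge\frac15\ln\Big(1+\frac{T_2}N\Big).
$$

This proves the first inequality in (14).

**Step 5: the cost of hindsight.** Let $\boldsymbol x^{[1]}=\boldsymbol x^{[2]}=e_J$, with $J$ uniform on $\{1,\dots,T_2\}$ and $y$ an independent fair sign. The discrepancy is zero, and every learner has expected loss at least $1$ in each round.

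Let $I$ be the set of current rounds whose index $J_t$ occurs in no other current round. Then $\mathbb E|I|=T_2(1-1/T_2)^{T_2-1}\ge T_2/3$. Put $\tau=\min\{1,1/(\lambda T_2)\}$. The comparator $v=\tau\sum_{t\in I}y_te_{J_t}$ has total loss

$$
T_2-\tau|I|+\frac{\lambda T_2\tau^2}2|I|\le T_2-\frac{\tau|I|}2.
$$

Hence $\mathbb E[\mathrm{Reg}]\ge\tau T_2/6$, which is the second inequality in (14). $\square$
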